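\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\state}{\mathsf{X}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\haA}{\widehat{A}}
\newcommand{\barf}{\bar{f}}
\newcommand{\barw}{\bar{w}}
\newcommand{\assume}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\proofof}[1]{\medskip\noindent\textit{Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{A Short Proof of Convergence for\\ Zap Q-Learning in Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Devraj, Bu\v{s}i\'c and Meyn showed that Zap Q-learning for optimal
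stopping, with linear function approximation, converges almost surely and admits
an ODE approximation, provided its iterates are bounded. Their proof rests on
two-time-scale stochastic approximation with Markovian noise. We give a short
proof that uses no stochastic approximation theory. When all past temporal
differences are evaluated at the current parameter, the noise cancels from the
increments of their sum. As a result, the law of large numbers for fixed
functions of the chain is the only probabilistic input. The argument also shows
that the boundedness assumption is unnecessary, as those authors conjectured.
\end{abstract}

\section{Introduction}
\label{s:intro}

Let $\{X_n:n\ge0\}$ be a Markov chain on a state space $\state$. An observer pays
$c(X_n)$ each time the chain is allowed to continue, and $c_s(X_n)$ when it is
stopped. Given a discount factor $\beta\in(0,1)$, the optimal stopping problem asks
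for a stopping time $\tau$ that minimizes
\[
\E\Big[\sum_{n=0}^{\tau-1}\beta^n c(X_n)+\beta^\tau c_s(X_\tau)\Big].
\]
Zap Q-learning computes an approximate solution from a single trajectory. This
paper contains a new proof of the main theorem of \cite{cdbm}, which asserts that
the algorithm converges.

\subsection{Definitions \& Problem Setup}

The setting is that of \cite{cdbm}. The space $\state$ is a compact subset of a
Euclidean space. The chain has transition kernel $P$, invariant probability $\pi$,
and an arbitrary initial distribution. It is uniformly ergodic: for some
$D<\infty$ and $\lambda\in(0,1)$,
\begin{equation}
|P^n(x,B)-\pi(B)|\le D\lambda^n\qquad\text{for all $x\in\state$, Borel sets $B$, and $n\ge0$.}
\label{e:erg}
\end{equation}
We write $\E_\pi$ for expectation when $X_0\sim\pi$, and $\E_x$ when $X_0=x$. The
costs $c,c_s\colon\state\to\R$ belong to $L_2(\pi)$. Vectors carry the Euclidean
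norm and matrices the induced norm.

\subsection{Objective}

It is optimal to stop as soon as $c_s\le Q^*$, where $Q^*$ solves
$Q^*=c+\beta P\min(c_s,Q^*)$ \cite{tvr}. This function is approximated by
$Q^\theta=\theta^\tp\psi$, $\theta\in\R^d$. The components of
$\psi\colon\state\to\R^d$ lie in $L_2(\pi)$, and
$\Sigma_\psi:=\int\psi\psi^\tp d\pi$ is positive definite. With
$\psi_k:=\psi(X_k)$, put
\begin{equation}
f_k(\theta):=\psi_{k-1}\big[c(X_{k-1})+\beta\min\big(c_s(X_k),\theta^\tp\psi_k\big)-\theta^\tp\psi_{k-1}\big],
\qquad \barf(\theta):=\E_\pi[f_1(\theta)].
\label{e:f}
\end{equation}
The bracketed term is the temporal difference. The algorithm seeks a solution
$\theta^*$ of the Galerkin equation $\barf(\theta^*)=0$.

\subsection{Literature Survey}

The Galerkin formulation, and the first Q-learning algorithm for it, are due to
Tsitsiklis and Van Roy \cite{tvr}. Devraj and Meyn \cite{dm} introduced Zap
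Q-learning and analyzed the tabular case. The proof for optimal stopping in
\cite{cdbm} decomposes the noise by means of parameter-dependent Poisson equations,
and shows through a Gaussian computation that their solutions are Lipschitz in
$\theta$. It then applies limit theorems for stochastic approximation \cite{borkar}
on each of two time-scales. The iterates are assumed bounded, and a projected
pseudo-inverse is invoked to bound the gain.

Later work also proceeds by the ODE method. A regularized form of the algorithm is
treated in \cite{cdlbm}, for finite state spaces and nonlinear function classes,
along with sufficient conditions for bounded iterates; see also the survey
\cite{meyn}. Stability of general two-time-scale recursions with Markovian noise
is established in \cite{mclz}. That result requires Lipschitz update maps, whereas
the Zap recursion contains an indicator function and a pseudo-inverse.

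Our argument is closer to least squares. For a \emph{linear} recursion on a
\emph{single} time-scale, stochastic Newton--Raphson solves the empirical equation
exactly, so its consistency follows from the law of large numbers
\cite[Prop.~2.2]{dm}. For nonlinear equations, the same calculation is a classical
heuristic for deriving recursive estimators \cite[Sec.~1]{sharia}.
Proposition~\ref{t:identity} below is an exact form of that heuristic. The
empirical equation for optimal stopping underlies the least squares algorithm of
Yu and Bertsekas \cite{yb}, and Lemma~\ref{t:inverse} is a sample path counterpart
of the contraction estimates in \cite{tvr,yb} and the negative definiteness bound
in \cite{cdbm}. We also borrow three standard devices: Rajchman's proof of the
strong law along perfect squares \cite[Sec.~5.1]{chung}, local domination as in
Wald's consistency proof \cite{wald}, and rescaling of the parameter as in
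\cite{bm}.

\subsection{Contributions}

\begin{enumerate}
\item[(i)] Both parts of the main theorem of \cite{cdbm} are derived from one
telescoping identity and four elementary lemmas. There are no Poisson equations,
martingales or ODE limit theorems. Beyond elementary analysis and probability, the
only result cited in the proof is the ergodic theorem for Markov chains.
\item[(ii)] The proof needs fewer hypotheses. Boundedness of the iterates, and
existence and uniqueness of $\theta^*$, are conclusions. The gain is not projected
or regularized.
\end{enumerate}

Section~\ref{s:alg} recalls the algorithm and gives the identity. The theorem is
stated in Section~\ref{s:main} and proved in Section~\ref{s:proof}. The proofs of
the four lemmas are in the Appendix.

\section{Q-learning for Optimal Stopping}
\label{s:alg}

\subsection{Notation}

For $\theta\in\R^d$ and $\sigma\in[0,1]$, define
\[
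\chi_k(\theta):=\ind\{\theta^\tp\psi_k<c_s(X_k)\},\qquad
A_k[\sigma]:=\psi_{k-1}(\beta\sigma\psi_k-\psi_{k-1})^\tp .
\]
The steady-state quantities that appear in the theorem of \cite{cdbm} are
\[
A(\theta):=\E_\pi\big[A_1[\chi_1(\theta)]\big],\qquad
b^*:=\E_\pi[\psi_0c(X_0)],\qquad
\bar c_s(\theta):=\E_\pi\big[\psi_0(1-\chi_1(\theta))c_s(X_1)\big],
\]
and $b(\theta):=-A(\theta)\theta-\beta\bar c_s(\theta)$. Comparison with
\eqref{e:f} gives $b(\theta)=b^*-\barf(\theta)$.

\subsection{Zap Q-Learning}

Fix $\varrho\in(\frac12,1)$ and initial values $\theta_0$, $\haA_0$. For $n\ge1$,
the algorithm of \cite{cdbm} is
\begin{align}
\haA_n&=\haA_{n-1}+n^{-\varrho}\big(A_n[\chi_n(\theta_{n-1})]-\haA_{n-1}\big),
\label{e:zapA}\\
\theta_n&=\theta_{n-1}-n^{-1}\haA_n^\dagger f_n(\theta_{n-1}),
\label{e:zap}
\end{align}
where $\dagger$ is the Moore--Penrose pseudo-inverse.

\subsection{Discussion}

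We study the algorithm through the empirical sum
\[
S_n(\theta):=\sum_{k=1}^n f_k(\theta).
\]
The function $a\mapsto\min(c_s(X_k),a)$ has slope $1$ to the left of $c_s(X_k)$ and
slope $0$ to the right. Hence for any $\theta,\theta'$ there is a number
$\sigma_k(\theta,\theta')$, in the closed interval between $\chi_k(\theta)$ and
$\chi_k(\theta')$, such that
$f_k(\theta')-f_k(\theta)=A_k[\sigma_k(\theta,\theta')](\theta'-\theta)$. Summing,
\begin{equation}
S_n(\theta')-S_n(\theta)=\sum_{k=1}^nA_k[\sigma_k(\theta,\theta')]\,(\theta'-\theta).
\label{e:secant}
\end{equation}
The secant matrix of $S_n/n$ along the $n$th step of the algorithm is denoted
\[
J_n:=\frac1n\sum_{k=1}^nA_k[\sigma_k(\theta_{n-1},\theta_n)].
\]

\begin{proposition}
\label{t:identity}
Whenever $\haA_n$ is invertible,
\begin{equation}
S_n(\theta_n)-S_{n-1}(\theta_{n-1})=(\haA_n-J_n)\,\haA_n^{-1}f_n(\theta_{n-1}).
\label{e:identity}
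\end{equation}
\end{proposition}

\noindent\textit{Proof:} By \eqref{e:secant}, the left side equals
$f_n(\theta_{n-1})+nJ_n(\theta_n-\theta_{n-1})$. Now substitute \eqref{e:zap}.
\done

Thus the update of $\theta$ cancels the new observation, up to the mismatch
$\haA_n-J_n$. No noise term is left to be averaged.

\section{Assumptions and Main Results}
\label{s:main}

\subsection{Preliminaries}

A uniformly ergodic chain is positive Harris recurrent, so the ergodic theorem
\cite[Thm.~17.1.7]{mt} applies: for each $g\in L_1(\pi)$ and each initial
distribution,
\begin{equation}
\frac1n\sum_{k=0}^{n-1}g(X_k)\to\int g\,d\pi\qquad\text{a.s.}
\label{e:ergthm}
\end{equation}

The two step-sizes can be handled together. For $r\in\{\varrho,1\}$ and a sequence
$\{y_k\}$, let
\[
\M^r_n\{y_k\}:=\sum_{k=1}^np_{nk}\,y_k,\qquad
p_{nk}:=k^{-r}\prod_{j=k+1}^n(1-j^{-r}).
\]
This is the solution of $M_n=M_{n-1}+n^{-r}(y_n-M_{n-1})$ for any $M_0$, since the
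first step-size equals one. The weights are non-negative and sum to one (take
$y_k\equiv1$). For $1\le m\le n$ they satisfy
\begin{equation}
\max_{k\le n}p_{nk}\le n^{-r},\qquad
\sum_{k=1}^mp_{nk}=\prod_{j=m+1}^n(1-j^{-r})\le e^{-(n-m)n^{-r}}.
\label{e:weights}
\end{equation}
The first bound follows by induction on $n$, because $n^r-1\le(n-1)^r$ gives
$(1-n^{-r})(n-1)^{-r}\le n^{-r}$. Since $\M^1_n$ is the arithmetic mean, the two
matrices in \eqref{e:identity} are
\begin{equation}
\haA_n=\M^\varrho_n\{A_k[\chi_k(\theta_{k-1})]\},\qquad
J_n=\M^1_n\{A_k[\sigma_k(\theta_{n-1},\theta_n)]\}.
\label{e:two}
\end{equation}

\subsection{Assumptions \& Main Result}

We keep the labels used in \cite{cdbm}.

\assume{Assumption A1:} The chain satisfies \eqref{e:erg}.

\assume{Assumption A3.1:} There is $L<\infty$ such that, for each $x$, the law of
$\psi(X_1)$ given $X_0=x$ has a density bounded by $L$ times the density of
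$\mathcal N(\psi(x),I)$.

\assume{Assumption A3.2:} $c_s=1+\theta_c^\tp\psi$ for some $\theta_c\in\R^d$.

\smallskip
Two more hypotheses are imposed in \cite{cdbm}: that $\barf$ has a unique zero
(A2), and that $\{\theta_n\}$ is a.s.\ bounded (A4). Neither is assumed here.

Let $t_n:=\sum_{k=1}^n1/k$, and let $\barw$ be the piecewise linear function with
$\barw(t_n)=\theta_n$.

\begin{theorem}
\label{t:main}
Under A1, A3.1 and A3.2, the function $\barf$ has exactly one zero $\theta^*$, and:
\begin{enumerate}
\item[(i)] The iterates of \eqref{e:zapA}--\eqref{e:zap} satisfy
$\theta_n\to\theta^*$ a.s.
\item[(ii)] The ODE
\begin{equation}
\tfrac{d}{dt}b_t=-b_t+b^*,\qquad b_t=-A(w_t)w_t-\beta\bar c_s(w_t),
\label{e:ode}
\end{equation}
has a unique solution from each initial value of $w$, and is equivalent to
$\frac{d}{dt}w_t=-A(w_t)^{-1}[b^*-b(w_t)]$. It approximates
$\{\theta_n,b(\theta_n)\}$: if $w^s$ is the solution with $w^s(s)=\barw(s)$, then
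\begin{equation}
\lim_{s\to\infty}\ \sup_{t\ge s}\Big(\|\barw(t)-w^s(t)\|+\|b(\barw(t))-b(w^s(t))\|\Big)=0
\qquad\text{a.s.}
\label{e:approx}
\end{equation}
\end{enumerate}
\end{theorem}

The ODE approximation as defined in \cite{cdbm} requires only the supremum over
$t\in[s,s+T]$ for each fixed $T$, so it is contained in \eqref{e:approx}.

\section{Proof of Theorem~\ref{t:main}}
\label{s:proof}

\subsection{Overview of the Proof}

By \eqref{e:two}, both $\haA_n$ and $J_n$ are averages of matrices $A_k[\sigma_k]$.
For large $n$, all such averages are uniformly invertible, however the $\sigma_k$
are chosen. This bounds the gain, so the stopping rule changes slowly, and so the
two averages agree asymptotically. The identity \eqref{e:identity} then makes
$S_n(\theta_n)/n$ small. Since $S_n(\theta^*)/n$ is also small, a second use of
uniform invertibility shows that $\theta_n$ is close to $\theta^*$.

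\subsection{Sample Path Analysis}

Stopping rules are indexed by points of a compact set, the unit sphere of
$\R^{d+1}$. Indeed, set
\[
z(x):=(\psi(x),-c_s(x)),\qquad z_k:=z(X_k),\qquad
u(\theta):=\frac{(\theta,1)}{\|(\theta,1)\|},
\]
so that $\chi_k(\theta)=\ind\{u(\theta)^\tp z_k<0\}$. Assumptions A3.1 and A3.2
enter only through the first lemma.

\begin{lemma}
\label{t:basis}
We have $K:=\sup_x\|z(x)\|<\infty$, and $\pi\{x:q^\tp z(x)=0\}=0$ for each
non-zero $q\in\R^{d+1}$.
\end{lemma}

It follows directly from the definitions that, with
$\ell_k:=K(|c(X_{k-1})|+2K)$,
\begin{equation}
\|f_k(\theta)\|\le\ell_k\|(\theta,1)\|,\qquad
\|A_k[\sigma]-A_k[\sigma']\|\le K^2|\sigma-\sigma'|.
\label{e:bounds}
\end{equation}

The second lemma is a law of large numbers. It does not involve the algorithm.

\begin{lemma}
\label{t:lln}
The following hold on a single event of probability one:
\begin{enumerate}
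\item[(i)] $\M^r_n\{g(z_{k-1},z_k)\}\to\E_\pi[g(z_0,z_1)]$ for
$r\in\{\varrho,1\}$ and every continuous function $g$.
\item[(ii)] $S_n(\theta)/n\to\barf(\theta)$ for every $\theta$, and
$n^{-1}\sum_{k=1}^n\ell_k$ has a finite limit $\bar\ell$.
\end{enumerate}
\end{lemma}

Fix a sample path in this event. The rest of the argument is deterministic. Let
$\kappa>0$ be half the smallest eigenvalue of $(1-\beta)\Sigma_\psi$.

\begin{lemma}
\label{t:inverse}
There is $n_0$ such that, for all $n\ge n_0$, $r\in\{\varrho,1\}$,
$\sigma_1,\dots,\sigma_n\in[0,1]$ and $v\in\R^d$,
\[
\big\|\M^r_n\{A_k[\sigma_k]\}\,v\big\|\ge\kappa\|v\|.
\]
\end{lemma}

Apply this to \eqref{e:two} with $r=\varrho$, and to \eqref{e:secant} with $r=1$.
For $n\ge n_0$, the matrix $\haA_n$ is invertible, and
\begin{equation}
\|\haA_n^{-1}\|\le\kappa^{-1},\qquad
\|S_n(\theta')-S_n(\theta)\|\ge\kappa n\|\theta'-\theta\|\quad\text{for all }\theta,\theta'.
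\label{e:expand}
\end{equation}

The last lemma says that the mismatch in \eqref{e:identity} vanishes.

\begin{lemma}
\label{t:match}
$\|\haA_n-J_n\|\to0$ as $n\to\infty$.
\end{lemma}

\proofof{Theorem~\ref{t:main}}
We first show that $\barf$ is a $C^1$ diffeomorphism of $\R^d$. Fix $\theta$. In
steady state $u(\theta)^\tp z_1\ne0$ a.s., by Lemma~\ref{t:basis}, and then
$\chi_1$ is constant near $\theta$. The matrices $A_1[\sigma]$ are uniformly
bounded, so dominated convergence shows that $\barf$ has derivative $A(\theta)$ at
$\theta$, and that $A$ is continuous there. Dividing the second bound in
\eqref{e:expand} by $n$ and passing to the limit gives
\begin{equation}
\|\barf(\theta')-\barf(\theta)\|\ge\kappa\|\theta'-\theta\|.
\label{e:expandbar}
\end{equation}
Hence $\barf$ is injective, its range is closed, and each $A(\theta)$ is
invertible. By the inverse function theorem the range is also open, so it is all of
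$\R^d$, and the inverse is $C^1$. In particular $\barf$ has exactly one zero
$\theta^*$.

\smallskip
\emph{Part (i).} Put $e_n:=\|\theta_n-\theta^*\|$ and $C:=\|(\theta^*,1)\|$, so that
$\|(\theta_n,1)\|\le C(1+e_n)$. Sum \eqref{e:identity} and use \eqref{e:bounds} and
\eqref{e:expand}. For $n>n_0$,
\[
\kappa n\,e_n\le\|S_n(\theta_n)-S_n(\theta^*)\|
\le\|S_n(\theta^*)\|+\|S_{n_0}(\theta_{n_0})\|
+\frac C\kappa\sum_{k=n_0+1}^n\|\haA_k-J_k\|\,\ell_k\,(1+e_{k-1}).
\]
By Lemmas~\ref{t:lln}(ii) and~\ref{t:match}, both $\|S_n(\theta^*)\|$ and
$\sum_{k\le n}\|\haA_k-J_k\|\ell_k$ are $o(n)$. Therefore
\begin{equation}
e_n\le\varepsilon_n\Big(1+\max_{k<n}e_k\Big),\qquad\text{where }\varepsilon_n\to0.
\label{e:final}
\end{equation}
Once $\varepsilon_n\le\frac12$, this gives $e_n\le\max(1,\max_{k<n}e_k)$. So
$\{e_n\}$ is bounded, and \eqref{e:final} then gives $e_n\to0$.

\smallskip
\emph{Part (ii).} The second equation in \eqref{e:ode} reads $b_t=b(w_t)$, and
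$b=b^*-\barf$ is a $C^1$ diffeomorphism with derivative $-A$. The two forms of the
ODE are therefore equivalent by the chain rule, and the unique solution is
\[
w^s(t)=b^{-1}\big(b^*+e^{-(t-s)}[b(w^s(s))-b^*]\big).
\]
Since $b(\theta^*)=b^*$ and $w^s(s)=\barw(s)$, the bound \eqref{e:expandbar} gives,
for all $t\ge s$,
\[
\kappa\|w^s(t)-\theta^*\|\le\|b(w^s(t))-b^*\|\le\|b(\barw(s))-b^*\|.
\]
By part (i), $\barw(t)\to\theta^*$ and $b(\barw(t))\to b^*$ as $t\to\infty$. The
triangle inequality now yields \eqref{e:approx}.
\done

\section{Conclusion}

Zap Q-learning for optimal stopping converges because it solves the empirical
Galerkin equation $S_n(\theta)=0$ up to an error of order $o(n)$. This holds along
every trajectory that obeys the law of large numbers of Lemma~\ref{t:lln}, and
boundedness and convergence come from the same inequality \eqref{e:final}.
Optimality of the asymptotic covariance is discussed in \cite{cdbm} but is not part
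of its theorem, and it is not addressed here.

\section*{Appendix}

\proofof{Lemma~\ref{t:basis}}
By A3.1, $\E_x\|\psi_1-\psi(x)\|\le L\sqrt d$ for every $x$. Hence
$\E_x\|\psi_N-\psi(x)\|\le NL\sqrt d$ for every $N$. Choose $R$ and $N$ with
$\pi\{\|\psi\|\le R\}\ge\frac34$ and $D\lambda^N\le\frac14$. By \eqref{e:erg}, from
any $x$ we have $\|\psi_N\|\le R$ with probability at least $\frac12$. So
$\frac12(\|\psi(x)\|-R)\le NL\sqrt d$. Thus $\psi$ is bounded, and by A3.2 so is
$c_s$.

For $q=(v,a)\ne0$, A3.2 gives $q^\tp z=(v-a\theta_c)^\tp\psi-a$. This affine
function of $\psi$ is not identically zero, so its zero set in $\R^d$ is Lebesgue
null. By A3.1, $P(x,\{q^\tp z=0\})=0$ for every $x$. Integrate against the invariant
measure $\pi$.
\done

\proofof{Lemma~\ref{t:lln}}
(i) The $z_k$ lie in a fixed compact ball and the weights are probabilities. By the
Weierstrass approximation theorem, it is enough to prove a.s.\ convergence for each
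of the countably many monomials $g$. Put
$\xi_k:=g(z_{k-1},z_k)-\E_\pi[g(z_0,z_1)]$, which is bounded by a constant $B$. The
function $G(x):=\E_x[\xi_1]$ has $\pi$-mean zero, so for $j<k$, \eqref{e:erg} gives
\[
\big|\E[\xi_k\mid X_0,\dots,X_j]\big|=|P^{k-j-1}G(X_j)|\le2BD\lambda^{k-j-1}.
\]
Hence $B':=\sup_j\sum_k|\E[\xi_j\xi_k]|$ is finite. With $Y_n:=\M^r_n\{\xi_k\}$, the
first bound in \eqref{e:weights} gives
\[
\E[Y_n^2]=\sum_{j,k\le n}p_{nj}\,p_{nk}\,\E[\xi_j\xi_k]\le B'n^{-r}.
\]
As $2r>1$, we have $\sum_i\E[Y_{i^2}^2]<\infty$, so $Y_{i^2}\to0$ a.s. Also
$|Y_n-Y_{n-1}|\le2Bn^{-r}$, so for $i^2\le n<(i+1)^2$ we have
$|Y_n-Y_{i^2}|\le4Bi^{1-2r}$, which tends to zero. Thus $Y_n\to0$ a.s.

(ii) Apply \eqref{e:ergthm} to $|c|$ and to the components of $\psi c$. The
remaining part of $f_k(\theta)$ is a continuous function of $(z_{k-1},z_k)$, and is
covered by (i).
\done

\proofof{Lemma~\ref{t:inverse}}
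For $\sigma\in[0,1]$, the inequality $\sigma aa'\le\frac12(a^2+a'^2)$ gives
\[
v^\tp A_k[\sigma]v=\beta\sigma(v^\tp\psi_{k-1})(v^\tp\psi_k)-(v^\tp\psi_{k-1})^2
\le v^\tp R_kv,\qquad
R_k:=\tfrac\beta2\psi_k\psi_k^\tp-\big(1-\tfrac\beta2\big)\psi_{k-1}\psi_{k-1}^\tp .
\]
The matrices $R_k$ do not depend on $\sigma$, and
$\M^r_n\{R_k\}\to-(1-\beta)\Sigma_\psi$ by Lemma~\ref{t:lln}(i). So there is $n_0$,
independent of $v$ and the $\sigma_k$, such that
$v^\tp\M^r_n\{A_k[\sigma_k]\}v\le-\kappa\|v\|^2$ for $n\ge n_0$ and both values of
$r$. Apply the Cauchy--Schwarz inequality.
\done

\proofof{Lemma~\ref{t:match}}
Write $u_n:=u(\theta_n)$. Non-zero vectors satisfy
$\big\|a'/\|a'\|-a/\|a\|\big\|\le2\|a'-a\|/\|a\|$. Together with \eqref{e:zap},
\eqref{e:bounds} and \eqref{e:expand}, this gives
$\|u_n-u_{n-1}\|\le2\ell_n/(\kappa n)$ for $n\ge n_0$. For $\eta\in(0,1)$ and
$m:=\lfloor(1-\eta)n\rfloor$, Lemma~\ref{t:lln}(ii) then yields
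\begin{equation}
\limsup_{n\to\infty}\max_{m\le k\le n}\|u_k-u_n\|
\le\lim_{n\to\infty}\frac{2}{\kappa m}\sum_{j=m+1}^n\ell_j
=\frac{2\bar\ell\,\eta}{\kappa(1-\eta)}.
\label{e:slow}
\end{equation}

The sphere is compact, so it suffices to prove the lemma along any subsequence on
which $u_n$ converges, say to $q$. From here on, $n$ runs through this subsequence.
Fix $\delta>0$. By \eqref{e:slow} we can choose $\eta$ so that, for all large $n$,
\begin{equation}
\|u_k-q\|\le\delta\qquad\text{for every integer $k$ with $m\le k\le n$.}
\label{e:window}
\end{equation}

Let $\bar\chi\colon\R^{d+1}\to[0,1]$ be a continuous function that equals
$\ind\{q^\tp y<0\}$ outside the slab $\{y:|q^\tp y|\le\delta K\}$. Let
$h_\delta(y):=\delta K/\max(\delta K,|q^\tp y|)$, which is also continuous. For
every $k$ and $\theta$,
\begin{equation}
\|u(\theta)-q\|\le\delta\quad\Longrightarrow\quad
|\chi_k(\theta)-\bar\chi(z_k)|\le h_\delta(z_k).
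\label{e:dominate}
\end{equation}
Indeed, if $z_k$ is in the slab then $h_\delta(z_k)=1$. Otherwise
$u(\theta)^\tp z_k$ and $q^\tp z_k$ have the same strict sign, and the difference
is zero.

By \eqref{e:window}, the bound \eqref{e:dominate} applies to
$\chi_k(\theta_{k-1})$ for $m<k\le n$. For all $k\le n$ it applies to
$\chi_k(\theta_{n-1})$ and $\chi_k(\theta_n)$, and hence to
$\sigma_k(\theta_{n-1},\theta_n)$, which lies between them. Thus \eqref{e:two},
\eqref{e:bounds} and \eqref{e:weights} give
\begin{align*}
\big\|\haA_n-\M^\varrho_n\{A_k[\bar\chi(z_k)]\}\big\|
&\le K^2\,\M^\varrho_n\{h_\delta(z_k)\}+K^2e^{-\eta n^{1-\varrho}},\\
\big\|J_n-\M^1_n\{A_k[\bar\chi(z_k)]\}\big\|
&\le K^2\,\M^1_n\{h_\delta(z_k)\}.
\end{align*}
By Lemma~\ref{t:lln}(i), the two averages of $A_k[\bar\chi(z_k)]$ have the same
limit, and both averages of $h_\delta(z_k)$ tend to $\E_\pi[h_\delta(z_0)]$.
Therefore, along the subsequence,
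\[
\limsup_n\|\haA_n-J_n\|\le2K^2\,\E_\pi[h_\delta(z_0)].
\]
As $\delta\downarrow0$, the right side tends to $2K^2\pi\{q^\tp z=0\}$ by dominated
convergence. This is zero by Lemma~\ref{t:basis}.
\done

\end{document}
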